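# Multi-Slot Pacing Equilibria between First and Second Price: A Complexity Trichotomy and a Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Under first-price payment, equilibrium pacing multipliers are unique and efficiently computable. Under second-price payment, an equilibrium is PPAD-hard even to approximate. We determine what happens in between. We consider position auctions with unit-demand campaigns in which a winner pays $\lambda$ times its first-price charge plus $1-\lambda$ times its GSP, VCG, or highest-losing-bid charge, for a fixed rational $\lambda\in(0,1]$. For $\lambda>1/2$ the equilibrium multipliers are unique, and an exact equilibrium can be computed in polynomial time. At $\lambda=1/2$ they are still unique, and computing them is polynomial-time Turing equivalent to solving simple stochastic games. For $\lambda<1/2$ the problem is PPAD-complete, and we find its approximation threshold,
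$$f^\star(\lambda)=\lambda^{1/3}(1-\lambda)^{2/3}+\lambda^{2/3}(1-\lambda)^{1/3}.$$
Finding a budget-feasible outcome in which every paced campaign spends at least a fraction $f$ of its budget takes polynomial time for every fixed $f<f^\star(\lambda)$ and is PPAD-hard for every fixed $f>f^\star(\lambda)$. All lower bounds hold already for one slot.

## 1 Introduction

An ad platform keeps campaigns within budget by scaling down their bids. The steady state of this control is a *pacing equilibrium*: no campaign overspends, and only campaigns that use up their budgets are scaled down. Whether it can be computed depends on the payment rule. With first-price payment it solves a convex program, for one slot [8] and for several [1, 21]. With second-price payment it is PPAD-hard to find [5], even if paced campaigns need spend only an arbitrarily small constant fraction of their budgets [19].

This paper asks where tractability ends. Xie, Tu, Gao, Zhang, and Kumar [21] use each campaign's equilibrium bid in a multi-slot market as a reference price, which they call its anchor. They model the market as first-price, whatever auction is deployed, and give two reasons. Spend minus budget is then the gradient of a convex potential. There is also a *price effect*: raising a bid raises the payment on impressions already won. Second-price payment lacks both properties, so the two endpoints do not reveal which one matters.

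Mixed payments separate them. Let each winner pay $\lambda$ times its own charge plus $1-\lambda$ times a charge set by the bids below it. For every $\lambda<1$ spend is no longer a gradient, since a loser's bid affects the winner's spend but not conversely. The price effect weakens only gradually. We show that it alone decides the complexity of exact and approximate equilibrium (Table 1).

| | Multipliers | Exact equilibrium | Threshold for budget use |
|---|---|---|---|
| $1/2<\lambda\le1$ | unique | polynomial time | $1$ |
| $\lambda=1/2$ | unique | equivalent to simple stochastic games | $1$ |
| $0<\lambda<1/2$ | unique up to a factor $(1-\lambda)/\lambda$ | PPAD-complete | $f^\star(\lambda)<1$ |

*Table 1: Pacing in the position auctions of Section 3.1, for fixed rational $\lambda$.*

**Why a cube root.** Suppose a winner's bid rises by a factor $E\ge1$ and its rivals' bids fall by the same factor. Its payment is multiplied by at least $\lambda E+(1-\lambda)/E$. If a paced campaign may spend any fraction of its budget in $[f,1]$, a swing of size $E$ can sustain itself only when this factor is at most $f$. That condition defines an interval $[E_-,E_+]$. When $E_+>E_-^2$, one sustainable swing can be split into two, which is enough to simulate a PPAD-hard circuit. When $E_+<E_-^2$, an algorithm can jump across the interval. The two cases meet at $E_-=((1-\lambda)/\lambda)^{1/3}$. A small first-price share therefore goes a long way: $f^\star(1/9)=2/3$.

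**Contributions.**

- **Uniqueness and exact computation without a potential** (Section 4). For $\lambda\ge1/2$, after $t$ convex solves every multiplier is within a factor $1+\min\{((1-\lambda)/\lambda)^t,1/t\}$ of equilibrium, whatever the size of the market.
- **The approximation threshold** (Section 5). For every $\lambda\in(0,1/2)$ we give an algorithm below $f^\star(\lambda)$ and a hardness proof above it. The single value $f=f^\star(\lambda)$ is left open.
- **An equivalence with stochastic games** (Section 6). At $\lambda=1/2$, exact pacing has a polynomial-time algorithm if and only if simple stochastic games do.

## 2 Related Work

**Closest work.** Conitzer et al. [9] introduced second-price pacing equilibria. Chen, Kroer, and Kumar [5] proved them PPAD-complete. Chen and Li [6] proved hardness for $f>2/3$ by reduction from Pure-Circuit [10], and Liu [19] extended it to every $f>0$. These results concern the endpoint $\lambda=0$, where $f^\star=0$. Our reduction also starts from Pure-Circuit and, like Liu's, must stop a gate from imposing payments on its inputs. For $\lambda>0$ a winner pays for its margin over the runner-up, which limits how much a gate can amplify. The threshold comes from using this limit exactly.

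**First-price pacing and its extensions.** Conitzer et al. [8] proved uniqueness and gave a convex program for one slot. Afiouni and Kroer [1] extended both to bid-maximizing pay-your-bid mechanisms. In [2] they study conditions on spend responses under which second-price pacing dynamics converge. The potential of Section 4.1 generalizes the TopK potential of [21]. Our comparison lemma is a quantitative form of the classical gross-substitutes argument, which examines the agents whose bids rise the most.

**Other auction formats.** Mixtures of first and second price are standard in auction theory [20] and have been studied for symmetric constrained bidders [17]. Recent work treats the complexity of GSP autobidding when an advertiser can hold several slots [16, 18]. We assume unit demand.

**Tools.** Alternating upper and lower bounds is a standard method for mixed monotone maps [15]. It can stall, and the folding step of Section 5.1 is what we add. We split ties by projecting onto a permutahedron, as in differentiable ranking [4], and use a max–min formula that goes back to the theory of lexicographically optimal bases [13]. Rounding by linear programming follows [5, 11].

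## 3 Multi-Slot Mixed-Price Pacing Equilibrium

### 3.1 Setting and notation

There are $M$ campaigns with budgets $B_j>0$. Request $i$ has a set $\mathcal J_i$ of eligible campaigns, with values $v_{ij}>0$. Campaign $j$ has a multiplier $\beta_j=e^{x_j}\in(0,1]$, and its *score* on request $i$ is $s_{ij}(x)=v_{ij}e^{x_j}$. We write $s_{(1)}\ge s_{(2)}\ge\cdots$ for the sorted entries of a score vector, padded with zeros. All data are rational, with total bit length $L$. The norm $\|\cdot\|$ is the sup norm. Inequalities, maxima, and scalar shifts of vectors are coordinatewise.

Each request has a *format*. It consists of $K$ slots with weights $\alpha_1\ge\dots\ge\alpha_K>0$ and *rival charges*
$$Q_k(s)=\sum_{\ell=k+1}^{K+1}A_{k\ell}\,s_{(\ell)},\qquad A_{k\ell}\ge0,\qquad \sum_\ell A_{k\ell}=\alpha_k .$$
We require $Q_1(s)\ge\dots\ge Q_K(s)$ for all $s\ge0$, and set $\alpha_k=0$ and $Q_k=0$ for $k>K$. The standard examples are

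- generalized second price (GSP): $Q_k=\alpha_ks_{(k+1)}$;
- VCG: $Q_k=\sum_{\ell>k}(\alpha_{\ell-1}-\alpha_\ell)s_{(\ell)}$;
- highest losing bid: $Q_k=\alpha_ks_{(K+1)}$.

Candidates are ranked by score, and the candidate in rank $k$ pays
$$\pi_k(s)=\lambda\,\alpha_ks_{(k)}+(1-\lambda)\,Q_k(s).$$
We omit the request index when only one request is in view.

**Definition 3.1 ($f$-equilibrium).** Let $f\in(0,1]$. Take multipliers $\beta$ and, for each request, a distribution over rankings that sort its scores. Let $S_j$ be the expected total payment of campaign $j$. These form an *$f$-equilibrium* if, for all $j$,

1. *Budget feasibility:* $S_j\le B_j$;
2. *Limited unnecessary pacing:* $\beta_j<1$ implies $S_j\ge fB_j$.

An *equilibrium* is a $1$-equilibrium.

For $\lambda=f=1$ and unit weights this is the equilibrium of [21]. For $\lambda=0$ and one slot it is the $(1-f)$-approximate equilibrium of [6]. Throughout, $\lambda\in(0,1]$ and $f$ are rational, and
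$$\kappa=\frac{1-\lambda}{\lambda},\qquad G(d,\rho)=\lambda e^d+(1-\lambda)e^{-\rho},\qquad \theta=\tfrac13\log\max\{1,\kappa\},\qquad f^\star=G(\theta,\theta).$$
Thus $f^\star=1$ for $\lambda\ge1/2$, and $f^\star=\lambda(\kappa^{1/3}+\kappa^{2/3})<1$ otherwise. The function $w\mapsto G(w,w)$ is convex. It is nondecreasing on $[0,\infty)$ if $\lambda\ge1/2$, and symmetric about $3\theta/2$ otherwise. Hence
$$G(w,w)\ge f^\star\ \text{ on }[0,\theta]\cup[2\theta,\infty),\qquad G(w,w)\le f^\star\ \text{ on }[\theta,2\theta].\tag{1}$$

### 3.2 Background: simple stochastic games

A *simple stochastic game* [7] is a directed graph with two sinks, of values $0$ and $1$. Every other node has two successors and is labeled max, min, or average. The game is *stopping* if a sink is reached with probability one however the max and min nodes choose, when average nodes choose uniformly. It then has a unique value vector, in which each node's value is the maximum, minimum, or average of its successors' values.

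SSG is the problem of computing this vector. Allowing rational probabilities in binary gives a polynomially equivalent problem [3, 22]. Mean-payoff games reduce to SSG [22], and we know of no polynomial-time algorithm for it.

### 3.3 Main results

The algorithms below allow every request its own format. The lower bounds hold for each fixed format.

**Theorem 3.2 (Exact equilibrium).**

(a) *An equilibrium exists. Any two equilibria give each campaign multipliers within a factor $\max\{1,\kappa\}$ of each other, and this factor is best possible.*

(b) *For $\lambda>1/2$, an equilibrium can be computed in time polynomial in $L$ and $1/(2\lambda-1)$.*

(c) *For $\lambda=1/2$, computing an equilibrium is polynomial-time Turing equivalent to SSG.*

(d) *For fixed $\lambda<1/2$, computing an equilibrium is PPAD-complete.*

**Theorem 3.3 (Approximation threshold).**

(a) *For $f<f^\star$, an $f$-equilibrium can be computed in time polynomial in $L$ and $1/(f^\star-f)$.*

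(b) *For fixed $\lambda<1/2$ and $f\in(f^\star,1]$, computing an $f$-equilibrium is PPAD-complete.*

Theorem 3.2(d) is the case $f=1$ of Theorem 3.3(b).

## 4 Frozen Markets and Their Guarantees

### 4.1 A frozen market with an exact potential

We recover a potential by evaluating the rival charge at a fixed reference. Reference scores are truncated at the winner's own score, so that nobody pays more than its first-price charge. For an own score $t>0$ and reference scores $s$, let
$$P_k(t;s)=\lambda\alpha_kt+(1-\lambda)\,Q_k(\min\{t,s\}).$$

**Lemma 4.1 (Frozen payments).**

(i) *$P_k(t;s)$ is nondecreasing in $t$ and $s$, nonincreasing in $k$, positively homogeneous in $(t,s)$, and at most $\alpha_kt$.*

(ii) *$P_k(s_{(k)};s)=\pi_k(s)$.*

(iii) *For $d,\rho\ge0$, we have $P_k(e^dt;e^{-\rho}s)\ge G(d,\rho)\,P_k(t;s)$.*

The proof is in Appendix A.1.

Call a ranking of request $i$ *$\delta$-consistent* with $x$ if it places $j$ above $l$ only when $s_{ij}(x)\ge e^{-\delta}s_{il}(x)$. For $x,y\in\mathbb R^M$, charge rank $k$ of request $i$ the amount $P_k(s_{i,(k)}(x);s_i(y))$. Let $\mathcal S_\delta(x;y)$ be the set of spend vectors produced by distributions over $\delta$-consistent rankings, and write $\mathcal S=\mathcal S_0$. By (ii), $\mathcal S(x;x)$ is the set of true spend vectors at $x$. For $c\in(0,1]$, define
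$$\Phi_{y,c}(x)=\sum_i\sum_k\int_0^{s_{i,(k)}(x)}P_k(t;s_i(y))\,\frac{dt}{t}-c\sum_jB_jx_j .$$

**Proposition 4.2 (Subgradients are spend minus budget).** *$\Phi_{y,c}$ is convex and $\partial\Phi_{y,c}(x)=\mathcal S(x;y)-cB$. Hence $x$ minimizes it over a box $[\underline z,\overline z]$ if and only if some $S\in\mathcal S(x;y)$ satisfies*
$$x_j>\underline z_j\ \Rightarrow\ S_j\le cB_j,\qquad x_j<\overline z_j\ \Rightarrow\ S_j\ge cB_j.\tag{2}$$

The proof is in Appendix A.2. We call such an $S$ a *certificate* for $x$.

### 4.2 A comparison principle

**Lemma 4.3 (Comparison).** *Let $S\in\mathcal S_\delta(x;y)$ and $S'\in\mathcal S_\delta(x';y')$. Suppose $d=\max_j(x'_j-x_j)\ge0$ and $y'\ge y-\rho$, where $\rho\ge0$. Then some campaign $j$ satisfies*
$$x'_j-x_j\ge d-2M\delta\qquad\text{and}\qquad S'_j\ge e^{-2M\delta}\,G(d,\rho)\,S_j .$$

The proof (Appendix A.3) observes that the campaigns whose bids rise the most cannot, as a group, lose rank. Only Section 6 needs $\delta>0$.

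Fix a positive integer $R$, polynomial in $L$, with $e^{-R}\sum_i\alpha_{i1}v_{ij}\le B_j$ for all $j$. Let $\mathcal X=[-R,0]^M$. By Lemma 4.1(i), a campaign with $x_j=-R$ is within budget in every vector of $\mathcal S(x;y)$. Likewise, every equilibrium lies in $\mathcal X$.

**Lemma 4.4 (Frozen solves).** *For $y\in\mathcal X$ and a box $Z\subseteq\mathcal X$, the minimizer of $\Phi_{y,c}$ over $Z$ is unique. It moves by at most $\max\{1,\kappa\}\rho$ when $y$ and the corners of $Z$ move by at most $\rho$. For rational data, it can be found to within $\xi$ in time polynomial in their size and $\log(1/\xi)$.*

Consequently, a polynomially long sequence of exact frozen solves can be tracked to exponential accuracy using polynomially many bits. The next lemma turns such accuracy into an exact answer.

**Lemma 4.5 (Rounding).** *There is $\xi=2^{-\mathrm{poly}(L)}$ with the following property. Suppose $x,y\in\mathcal X$, and some $S\in\mathcal S(x;y)$ has $S\le B$ and $S_j\ge fB_j$ whenever $x_j<0$. Given a rational point within $\xi$ of both $x$ and $y$, one can compute an $f$-equilibrium in polynomial time.*

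The proofs are in Appendices A.4 and A.5.

### 4.3 Convergence to the equilibrium

Let $T(y)$ be the minimizer of $\Phi_{y,1}$ over $\mathcal X$. By (2), the fixed points of $T$ are exactly the equilibrium log-multipliers.

**Theorem 4.6 (Convergence of repeated solves).** *Let $\lambda\ge1/2$, and let $x^\star$ be an equilibrium. For every $y\in\mathcal X$ and $t\ge1$,*
$$e^{\|T^t(y)-x^\star\|}-1\ \le\ \frac1{\kappa^{-1}+\dots+\kappa^{-t}}\ \le\ \min\{\kappa^t,1/t\},$$
*where the bound is $0$ if $\kappa=0$.*

Appendix A.6 proves this, together with Theorem 3.2(a)–(b) and membership in PPAD.

## 5 The Approximation Threshold

### 5.1 Squeezing and folding

Fix $f<f^\star$ and put $\tau=f^\star-f$. For $y\in\mathcal X$, define
$$U(y)=\operatorname*{arg\,min}_{y\le x\le0}\Phi_{y,f}(x),\qquad D(y)=\operatorname*{arg\,min}_{-R\le x\le y}\Phi_{y,1}(x).$$
The map $U$ raises bids until paced campaigns spend enough, and $D$ lowers them until all budgets hold. Call $\ell\in\mathcal X$ *ascending* if $\ell\le D(U(\ell))$. Its *width* is $w(\ell)=\|U(\ell)-\ell\|$.

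**Lemma 5.1 (Squeezing).** *The point $(-R,\dots,-R)$ is ascending. Let $\ell$ be ascending and $\ell'=D(U(\ell))$. Then:*

(i) *$\ell'$ is ascending, and $\ell\le\ell'\le U(\ell')\le U(\ell)$;*

(ii) *either $w(\ell')=0$ or $G(w(\ell'),w(\ell))\le f$;*

(iii) *if $w(\ell)=0$, then $e^\ell$ is the multiplier vector of an $f$-equilibrium.*

By (1) and (ii), a squeeze that leaves the width positive reduces $\lambda e^{w}$ by at least $\tau$, unless $w\in(\theta,2\theta)$. Inside that interval the iteration can stall. The next lemma crosses it in one step.

**Lemma 5.2 (Folding).** *Let $\ell$ be ascending with $w(\ell)\le2\theta$. Suppose $\ell'=D(U(\ell))$ satisfies $\ell'\le\ell+\tau$. Then*
$$m=\max\{\ell',\,U(\ell)-\theta\}$$
*is ascending, and $w(m)\le\theta$.*

The proofs are in Appendix B.1. When the iteration stalls, each bound is nearly tight against the other. Shifting the upper bound down by $\theta$ then produces a new lower bound, and shifting the lower bound up by $\theta$ produces a new upper bound.

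**Algorithm 1 (Squeeze and fold).** Let $N=\lceil1/\tau\rceil+1$. A *squeeze* replaces $\ell$ by $D(U(\ell))$.

1. Start at $\ell=(-R,\dots,-R)$ and squeeze $N$ times.
2. Continue squeezing until $D(U(\ell))\le\ell+\tau$.
3. Replace $\ell$ by $\max\{D(U(\ell)),\,U(\ell)-\theta\}$.
4. Squeeze $N$ more times, and round by Lemma 4.5.

The algorithm uses $O((1+\theta M)/\tau)$ frozen solves. Appendix B.2 completes the proof of Theorem 3.3(a).

### 5.2 Matching hardness

An instance of Pure-Circuit asks for an assignment of values in $\{0,1,\bot\}$ to nodes. Each node is the output of exactly one gate, and there are three kinds of gate.

- NOT outputs the negation of its input when the input is $0$ or $1$.
- NOR outputs $0$ if some input is $1$, and outputs $1$ if both inputs are $0$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

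This problem is PPAD-complete [10].

**Proposition 5.3.** *For fixed $\lambda<1/2$ and $f\in(f^\star,1]$, Pure-Circuit reduces in polynomial time to computing an $f$-equilibrium.*

The proof (Appendix B.3) encodes $1$ by $x_j=0$ and $0$ by $x_j$ below roughly $-2\theta$. By the second half of (1), a chain of campaigns amplifies a swing of $\theta$ to a swing of $2\theta$. Every input is far enough from one of the two code values for such a chain to tell them apart, and this implements PURIFY.

## 6 The Half-Price Auction and Simple Stochastic Games

In this section $\lambda=1/2$. Theorem 4.6 gives the multipliers to within a factor $1+\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$. The next two propositions identify the cost of exact computation and prove Theorem 3.2(c).

**Proposition 6.1.** *SSG reduces in polynomial time to computing an equilibrium.*

The proof is in Appendix C.1. The runner-up's score supplies a maximum, a budget shared between requests supplies an average, and the budget constraint supplies a negation.

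**Proposition 6.2.** *An equilibrium can be computed in polynomial time with an SSG oracle.*

*Proof sketch.* The full proof is in Appendices C.2–C.4. The payment $(s_j+\min\{s_j,s_l\})/2$ is nondecreasing in both $x_j+x_l$ and $x_j-x_l$. Piecewise-linear equations built monotonically from these quantities are stochastic games, and ties can be split by a formula of the same kind. On a small box of radius $r$, a constant number of linear pieces approximates each payment to a relative error that is a small multiple of $r^2$. Since $G(d,d)=\cosh d$, Lemma 4.3 turns this into an error below $r/2$ in the log-multipliers. Each game therefore shrinks the box by a constant factor. $\square$

## 7 Discussion

**Limitations.** The model has unit demand, separable position weights, and rival charges that are linear in the lower scores. It does not cover rules that charge the lowest winning bid. As with first-price pacing, the equilibrium is a steady state of budget control and need not be a Nash equilibrium of strategic bidders. The running times rely on the ellipsoid method, and we make no claim about practical speed.

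**Open theoretical questions.** (i) What is the complexity at $f=f^\star(\lambda)$ for $\lambda<1/2$? (ii) Is there a many-one reduction in Proposition 6.2? (iii) Can the entropic solver of [21] be adapted to the frozen potentials? For $\lambda\ge1/2$, Theorem 4.6 would then give anchors to any fixed accuracy in a number of solver runs independent of market size.

## 8 Conclusion

In mixed-price position auctions, uniqueness and efficient computation persist well after spend ceases to be a gradient. They hold whenever more than half of the payment comes from the winner's own bid. At one half, exact computation has the complexity of simple stochastic games. Below one half, $f^\star(\lambda)$ separates the budget use that can be guaranteed efficiently from the budget use that is PPAD-hard to guarantee.

## Appendix A: Deferred Proofs for Section 4

We use two facts throughout.

**Permutahedra.** The permutahedron of $q_1\ge\dots\ge q_n$ is the convex hull of the permutations of $q$. It consists of the vectors $p$ with $p(A)\le q_1+\dots+q_{|A|}$ for all index sets $A$, with equality for the full set. Here $p(A)=\sum_{j\in A}p_j$. It is the base polytope of a submodular function.

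**One slot suffices for lower bounds.** A market with one unit-weight slot per request embeds in any format. Multiply its budgets by $\alpha_K$. To each request add $K-1$ new campaigns whose values exceed all others there. Give them budgets so large that they cannot spend a fraction $f$. They are unpaced and fill the top slots, and the last slot costs $\alpha_K$ times the one-slot price. All our examples and hardness instances therefore use one slot.

### A.1 Proof of Lemma 4.1

Part (i) follows from the definition of a format. For (ii), truncating at $s_{(k)}$ leaves the lower order statistics unchanged.

For (iii), put $O=\alpha_kt$ and $Q=Q_k(\min\{t,s\})\le O$. Since $\min\{e^dt,e^{-\rho}s\}\ge e^{-\rho}\min\{t,s\}$, the left side is at least
$$\lambda e^dO+(1-\lambda)e^{-\rho}Q=G(d,\rho)\bigl(\lambda O+(1-\lambda)Q\bigr)+\lambda(1-\lambda)(e^d-e^{-\rho})(O-Q).$$
The last term is nonnegative. $\square$

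### A.2 Proof of Proposition 4.2

Fix a request. Let $a_j=\log s_j(x)$ and $H_k(a)=\int_{-\infty}^aP_k(e^z;s(y))\,dz$. By Lemma 4.1(i), each $H_k$ is convex and differentiable, and $H_k-H_{k+1}$ is nondecreasing. Exchanging adjacent candidates shows that
$$\sum_kH_k(a_{(k)})=\max_\sigma\sum_jH_{\sigma(j)}(a_j),$$
where $\sigma$ ranges over all rankings and every ranking that sorts $a$ attains the maximum. So this function is convex.

For any direction $h$ and small $t>0$, a ranking that sorts $a+th$ also sorts $a$. The directional derivative is therefore the maximum of $\sum_jH'_{\sigma(j)}(a_j)h_j$ over rankings that sort $a$. Hence the subdifferential is the convex hull of their payment vectors. Sum over requests. Condition (2) is the optimality condition on a box. $\square$

### A.3 Proof of Lemma 4.3

Sort the campaigns by decreasing $x'_j-x_j$. Let $A$ be the initial segment ending at the first gap larger than $2\delta$, or all campaigns if there is no such gap. Then $x'_j-x_j\ge d-2(M-1)\delta$ on $A$.

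Fix a request, with log-scores $a,a'$ and $\delta$-consistent rankings $\sigma,\sigma'$. Consistency implies that the holder of rank $k$ in $\sigma$ has log-score within $\delta$ of $a_{(k)}$, and likewise for $\sigma'$. Let $k_m$ and $k'_m$ be the ranks of the $m$-th best member of $A$ in the two rankings. Let $A_m$ consist of the best $m$ members of $A$ in $\sigma$.

**Ranks.** Suppose $j\in A$ is above $l\notin A$ in $\sigma$. Then $a_j\ge a_l-\delta$, so $a'_j>a'_l+\delta$, and $j$ is above $l$ in $\sigma'$. Thus at most $k_m-m$ outsiders precede the last member of $A_m$ in $\sigma'$. This gives $k'_m\le k_m$.

**Scores.** Some $j\in A_m$ has $\sigma'(j)\ge k'_m$. Since also $\sigma(j)\le k_m$,
$$a'_{(k'_m)}\ \ge\ a'_j-\delta\ \ge\ a_j+d-(2M-1)\delta\ \ge\ a_{(k_m)}+d-2M\delta .$$

By Lemma 4.1(i) and (iii), the primed payment for rank $k'_m$ is at least $e^{-2M\delta}G(d,\rho)$ times the unprimed payment for rank $k_m$. Sum over $m$ and over requests, and take expectations. This gives $S'(A)\ge e^{-2M\delta}G(d,\rho)S(A)$, so the same inequality holds for some $j\in A$. $\square$

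### A.4 Proof of Lemma 4.4

**Stability.** Let $x,x'$ be minimizers for data at distance at most $\rho$. Order them so that $d=\|x'-x\|=\max_j(x'_j-x_j)$, and suppose $d>\rho$. Apply Lemma 4.3 to their certificates. The resulting $j$ has $x'_j$ above its lower bound and $x_j$ below its upper bound. So $S'_j\le cB_j\le S_j$, and $G(d,\rho)\le1$. Equivalently,
$$e^d-1\le\kappa(1-e^{-\rho}),\tag{3}$$
which gives $d\le\kappa\rho$. Taking $\rho=0$ proves uniqueness. If the two boxes coincide, the argument gives (3) without assuming $d>\rho$.

**Computation.** The potential is an explicit combination of exponentials and logarithms, with Lipschitz constant $2^{\mathrm{poly}(L)}$ on $\mathcal X$. The ellipsoid method [14] finds $\tilde x\in Z$ within $\zeta^2$ of the minimum value, in time polynomial in the data and $\log(1/\zeta)$.

Let $x'$ minimize $\Phi_{y,c}+\|\cdot-\tilde x\|_2^2$ over $Z$. Then $\|x'-\tilde x\|\le\zeta$, and $x'$ satisfies (2) with each $cB_j$ changed by at most $2\zeta$. Let $d$ be its distance from the true minimizer. Lemma 4.3 with $\rho=0$ gives $\lambda(e^d-1)=O(\zeta/(c\min_jB_j))$ for small $\zeta$. Choose $\zeta$ so that $d+\zeta\le\xi$. $\square$

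### A.5 Proof of Lemma 4.5

Compute a rational $\tilde\beta$ with $\|\log\tilde\beta-x\|\le2\xi$. Sort each request by the scores under $\tilde\beta$, and cut the list into blocks wherever consecutive scores have ratio above $1+5\xi$. Every ranking that sorts $s_i(x)$ respects these blocks. Let $C=\{j:\tilde\beta_j\ge1-2\xi\}$, which contains every $j$ with $x_j=0$.

With these orders fixed, each $\pi_k$ is a linear form in $\beta$. Consider the following linear system in $\beta$ and payments $p_{ij}$:

- $3^{-R}\le\beta_j\le1$, with $\beta_j=1$ on $C$;
- scores are equal within blocks and weakly decreasing from block to block;
- the payments in each block satisfy the permutahedron constraints for the forms $\pi_k$ of its ranks;
- $\sum_ip_{ij}\le B_j$ for all $j$, and $\sum_ip_{ij}\ge fB_j$ for $j\notin C$.

Every solution gives an $f$-equilibrium. The point $e^x$, with the frozen payments that make up $S$, violates each constraint by at most $2^{\mathrm{poly}(L)}\xi$.

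The system has polynomially many variables, and each row has polynomial size independent of $\xi$. Its least possible maximum violation is a linear programming value, so it is either $0$ or at least $2^{-\mathrm{poly}(L)}$. For small enough $\xi$ the system is therefore feasible.

Its constraints can be separated by sorting, so a solution can be found in polynomial time [14]. With $\beta$ known, a linear program finds for each block a doubly stochastic matrix producing its payments. Birkhoff decomposition gives the rankings. $\square$

### A.6 Proofs of Theorem 4.6 and Theorem 3.2(a)–(b)

**Existence and membership in PPAD.** By Lemma 4.4, $T$ is continuous, so Brouwer's theorem gives an equilibrium. The map has Lipschitz constant $2^{\mathrm{poly}(L)}$ and can be evaluated to exponential accuracy in polynomial time. Finding $y$ with $\|T(y)-y\|\le\xi$ is therefore in PPAD, by Sperner's lemma on a fine grid (see [11]). Lemma 4.5 with $x=T(y)$ turns $y$ into an exact equilibrium, which is an $f$-equilibrium for every $f$.

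**Distance between equilibria.** For two fixed points at distance $d>0$, inequality (3) holds with $\rho=d$. It gives $e^d\le\kappa$.

For tightness, let $\kappa>1$ and $b\in(1/\kappa,1)$. Take two campaigns and two requests. Campaign $j$ has value $1$ for request $j$, value $1/\kappa$ for the other, and budget $\lambda(1+b)$. At both $\beta=(1,b)$ and $\beta=(b,1)$, each campaign wins its own request and spends exactly its budget. The ratio $1/b$ can be arbitrarily close to $\kappa$.

**Convergence.** Put $u_t=e^{\|T^t(y)-x^\star\|}-1$. Inequality (3) reads $u_{t+1}\le\kappa u_t/(1+u_t)$. Taking reciprocals and using induction proves Theorem 4.6.

For $\lambda>1/2$ we have $\kappa\le1-(2\lambda-1)$. So $\mathrm{poly}(L)/(2\lambda-1)$ solves reach the accuracy that Lemma 4.5 needs with $x=y=x^\star$. $\square$

## Appendix B: Deferred Proofs for Section 5

### B.1 Proofs of Lemmas 5.1 and 5.2

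By (2) and the choice of $R$, certificates have the following properties.

- For $D(y)$: $S\le B$, and $S_j=B_j$ whenever $D(y)_j<y_j$.
- For $U(y)$: $S_j\ge fB_j$ whenever $U(y)_j<0$, and $S_j\le fB_j$ whenever $U(y)_j>y_j$.

They yield two tests, valid for any $z\in\mathbb R^M$.

**Lower test.** *If $z\le y$ and some $S\in\mathcal S(z;y)$ has $S_j\le B_j$ whenever $z_j>D(y)_j$, then $z\le D(y)$.*

**Upper test.** *If $z\ge y$ and some $S\in\mathcal S(z;y)$ has $S_j\ge fB_j$ whenever $z_j<U(y)_j$, then $U(y)\le z$.*

For the lower test, suppose $d=\max_j(z_j-D(y)_j)>0$. Lemma 4.3 gives $j$ with $D(y)_j<z_j\le y_j$ and $S_j\ge G(d,0)B_j>B_j$, a contradiction. For the upper test, suppose $d=\max_j(U(y)_j-z_j)>0$. The lemma gives $j$ with $U(y)_j>z_j\ge y_j$ whose certificate spend is at least $G(d,0)fB_j>fB_j$, again a contradiction.

**Proof of Lemma 5.1.** The point $(-R,\dots,-R)$ is within budget at every reference, so it is ascending by the lower test. Now let $\ell$ be ascending and $h=U(\ell)$. Then $\ell\le\ell'=D(h)\le h$.

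(i) Raising the reference from $\ell$ to $\ell'$ only increases the spends in the certificate of $h$. The upper test gives $U(\ell')\le h$. Lowering the reference from $h$ to $U(\ell')$ only decreases the spends in the certificate of $\ell'$. The lower test gives $\ell'\le D(U(\ell'))$.

(ii) Let $d=\|h-\ell'\|$, which is at least $w(\ell')$, and suppose $d>0$. Apply Lemma 4.3 to the certificates $S\in\mathcal S(\ell';h)$ and $S'\in\mathcal S(h;\ell)$, with $\rho=w(\ell)$. The resulting $j$ has $h_j>\ell'_j\ge\ell_j$. So $S_j=B_j$ and $S'_j\le fB_j$, which gives $G(d,w(\ell))\le f$.

(iii) Here $\ell=\ell'=h$. So $\mathcal S(\ell;\ell)$ contains a vector that is at most $B$. It also contains a vector that is at least $b$, where $b_j=fB_j$ if $\ell_j<0$ and $b_j=0$ otherwise.

The set $\mathcal S(\ell;\ell)$ is a Minkowski sum of permutahedra, one for each class of tied candidates. It is therefore a submodular base polytope. Such polytopes have the linking property [12]: if $b\le B$, some base is at least $b$, and some base is at most $B$, then some base lies in $[b,B]$. That base is the spend vector of an $f$-equilibrium. $\square$

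**Proof of Lemma 5.2.** Write $h=U(\ell)$ and $g=U(m)$. We have $\ell\le m\le h$. Since $h-\ell'\le2\theta$, we also have $m\le\ell'+\theta$. We establish four inequalities in turn.

1. *$g\le h$.* Raise the reference in the certificate of $h$ from $\ell$ to $m$, and use the upper test.

2. *$g\le\ell'+\theta$.* If $\ell'_j+\theta<g_j$, then $\ell'_j<h_j$, so $j$ spends $B_j$ in the certificate at $(\ell';h)$. Use the same rankings at $(\ell'+\theta;m)$. As $m\ge h-\theta$, Lemma 4.1 shows that $j$ now spends at least $G(\theta,\theta)B_j\ge fB_j$. The upper test applies.

3. *$\ell'\le D(g)$.* We have $\ell'\le g\le h$. Lower the reference in the certificate of $\ell'$ from $h$ to $g$, and use the lower test.

4. *$h-\theta\le D(g)$.* We have $h-\theta\le m\le g$. If $h_j-\theta>D(g)_j$, then $h_j>\ell_j$ by step 3. So $j$ spends at most $fB_j$ in the certificate at $(h;\ell)$. Let $S$ be the spend of the same rankings at $(h-\theta;g)$. By step 2, $\ell\ge g-\theta-\tau$. Lemma 4.1 gives
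$$fB_j\ \ge\ G(\theta,\theta+\tau)\,S_j\ \ge\ (f^\star-\tau)S_j=fS_j .$$
The lower test applies.

Steps 3 and 4 show that $m$ is ascending. Step 2 gives $g-m\le\theta$. $\square$

### B.2 Proof of Theorem 3.3(a)

Widths never increase under squeezing. Suppose a squeeze takes the width from $w\notin(\theta,2\theta)$ to $w'>0$. Lemma 5.1(ii) and (1) give
$$\lambda e^{w'}\le f-(1-\lambda)e^{-w}\le\min\{1,\ \lambda e^w-\tau\}.$$
This cannot happen $N$ times in a row. So Step 1 ends with width at most $2\theta$.

From then on, squeezing raises each coordinate of $\ell$ by at most $2\theta$ in total, by Lemma 5.1(i). Implement Step 2 by estimating $\|D(U(\ell))-\ell\|$ to within $\tau/4$ and stopping when the estimate is at most $3\tau/4$. Every squeeze performed then raises some coordinate by more than $\tau/2$, so there are at most $4\theta M/\tau$ of them. At termination the hypotheses of Lemma 5.2 hold.

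Step 3 therefore gives an ascending point of width at most $\theta$, and Step 4 reaches width $0$. By Lemma 5.1(iii), the exact run ends at an $f$-equilibrium. Lemma 4.4 lets us track this run to the accuracy required by Lemma 4.5. $\square$

### B.3 Proof of Proposition 5.3

**Constants.** Choose a rational $q\in(1,e^\theta]$ with $f':=q^3f^\star<f$. Let $n\ge1$ satisfy $q^n\le e^\theta<q^{n+1}$. For $n<k\le2n$, the number $w=(k-1)\log q$ lies within $\log q$ of $[\theta,2\theta]$. Since $\log G(w,w)$ is $1$-Lipschitz in $w$, (1) gives
$$\lambda q^k+(1-\lambda)q^{-(k-1)}\le q\,G(w,w)\le q^2f^\star .\tag{4}$$

**Cells.** A *cell* of type $k\in\{n+1,\dots,2n\}$ and size $c$ is a campaign with budget $c/q$ and its own *home* request, which it values at $q^kc$. Fix any $f$-equilibrium. Call the cell *low* if its multiplier is at most $q^{-k}$. Call it *starved* if it spends at most a fraction $f'$ of its budget at home. Two rules hold for the rivals on its home request.

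- **(H1)** If all rival scores are at most $cq^{-(k-1)}$, the cell is starved.
- **(H2)** Suppose all rival scores are at most $c$. If one exceeds $c/q$, or if a rival wins with positive probability, the cell is low.

Rule (H1) follows from (4). For (H2), a cell that is not low has score above $c$, so it wins alone. It then pays at least the highest rival score, which must be within its budget $c/q$.

An *ordinary* cell of type $k$ has size $1$. Its rivals, called *inputs*, are cells of type at least $k-1$. Each input values the home request at $1$ and bids nowhere else except at its own home. Then
$$\text{all inputs low}\Rightarrow\text{starved},\qquad\text{some input starved}\Rightarrow\text{low}.\tag{5}$$
The first implication is (H1). For the second, a starved input either has multiplier $1$ or must spend money away from home. In both cases (H2) applies.

**Variables.** Each node $u$ of the circuit becomes an ordinary cell of type $2n$. Decode it as $1$ if $\beta_u=1$, as $0$ if it is low, and as $\bot$ otherwise.

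A variable is read only through *probes*. A probe at level $i\in\{0,\dots,n-1\}$ is a cell of type $n+1$ and size $c_0$. Its only rival is $u$, with value $c_0q^i$. Choose $c_0$ so that $c_0q^n$ times the number of probes is less than $(f-f')/q$. A starved variable then spends less than a fraction $f$ of its budget in total, so it decodes to $1$.

**Detectors.** The detector $\mathrm{Det}_i(u)$ is a chain that starts with a probe at level $i$ and continues with ordinary cells of types $n+2,\dots,2n$. Each cell is the only input of the next. If needed, append another cell of type $2n$ to make the length even. By (H1), (H2), and (5), the last cell is

- starved if $q^{-i-1}<\beta_u\le q^{-i}$;
- low if $\beta_u\le q^{-i-n}$.

Each use of a detector below is a fresh copy, and its last cell serves as the input.

**Gates.** For NOT and NOR, give the output variable the input $\mathrm{Det}_0(u)$ for each input node $u$. The gate conditions follow from (5).

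For PURIFY with input $u$ and outputs $v,v'$, give each output as its only input a new ordinary cell of type $2n$. The new cell for $v$ has input $\mathrm{Det}_0(u)$. The new cell for $v'$ has inputs $\mathrm{Det}_0(u),\dots,\mathrm{Det}_{n-1}(u)$. Applying (5) twice gives
$$\beta_u=1\Rightarrow v=1,\qquad \beta_u\le q^{-n}\Rightarrow v=0,$$
$$\beta_u>q^{-n}\Rightarrow v'=1,\qquad \beta_u\le q^{-2n}\Rightarrow v'=0.$$
So at least one output is in $\{0,1\}$, and both copy an input in $\{0,1\}$. Every $f$-equilibrium decodes to a solution of the circuit. With Appendix A.6, this proves Theorem 3.3(b). $\square$

## Appendix C: Deferred Proofs for Section 6

### C.1 Proof of Proposition 6.1

**Gate campaigns.** Let $\omega\in(0,1)$ and $\mu=(1-\omega)/2$, and write $\beta_j=1-\mu u_j$. One campaign has a budget too large to bind, so its $u$ is $0$. Every other campaign $j$ has budget $b=(1+\omega-\mu)/2>\omega$ and one or two home requests $i$, with weights $w_i$ summing to $1$. Campaign $j$ values request $i$ at $w_i$. The members of a nonempty rival set $N_i\not\ni j$ value it at $\omega w_i$.

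In equilibrium, a campaign with the smallest multiplier wins nothing away from home, so it spends at most its multiplier. If it is paced, that multiplier is therefore at least $b$. Hence all multipliers exceed $\omega$, and each campaign wins exactly its home requests.

Put $o_j=\sum_iw_i\min_{l\in N_i}u_l$. The spend of $j$ is $\bigl(1+\omega-\mu(u_j+\omega o_j)\bigr)/2$, so the equilibrium conditions give $u_j=\max\{0,1-\omega o_j\}$. All $u_j$ thus lie in $[0,1]$, and
$$u_j=1-\omega o_j .$$
Call the case of one request with one rival a *negation*.

**Simulating a game.** Take a stopping game with $n$ nodes. The unconstrained campaign represents the $0$-sink, and its negation represents the $1$-sink. For a min or average node, create a campaign whose $o_j$ is that operation on the successors, and negate it. For a max node, negate the two successors and create a campaign whose $o_j$ is their minimum. In each case the node's value satisfies $u_v=1-\omega+\omega^2H_v(u)$, where $H$ is the operator of the game. So $\|u-H(u)\|\le2(1-\omega)$.

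In a stopping game, a sink is reached within $n$ steps with probability at least $2^{-n}$ under any play. So $H^n$ contracts by a factor $1-2^{-n}$ on vectors with the correct sink values. As $H$ is nonexpansive, $u$ is within $n2^{n+1}(1-\omega)$ of the value vector. The values have denominators $2^{O(n)}$ [7]. Take $1-\omega=2^{-Cn}$ for a large constant $C$, and recover them by continued fractions. $\square$

### C.2 Monotone circuits are games

A *$j$-circuit* has inputs $x_j+x_l$ and $x_j-x_l$ for all $l$, including $l=j$. Its gates are maximum, minimum, sum, multiplication by a positive rational, and addition of a rational constant. Such circuits compute order statistics by sorting networks.

**Lemma C.1.** *Let $Z=[\underline z,\overline z]$ be a rational box, let $g_j$ be given by a $j$-circuit for each $j$, and let $\zeta>0$ be rational. In polynomial time, with an SSG oracle, one can find $x\in Z$ such that*
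$$x_j>\underline z_j+\zeta\ \Rightarrow\ g_j(x)\le\zeta,\qquad x_j<\overline z_j-\zeta\ \Rightarrow\ g_j(x)\ge-\zeta .$$

*Proof.* An *averaging circuit* has as inputs the $\pm x_l$ and rational constants. Its gates are maximum, minimum, rational convex combination, and addition of a constant. It computes a nonexpansive function.

**Step 1 (conversion).** For each gate $g$ of the $j$-circuit, we construct an integer weight $w\ge1$ and an averaging circuit for $x_j-g/w$. For an input, take $w=1$. A weight can always be raised, by taking a convex combination with $x_j$. The gates are handled as follows.

- For a sum, add the weights and take the corresponding convex combination.
- For a maximum or minimum, equalize the weights and apply the opposite operation.
- For a positive multiple, scale the weight and raise it to an integer.
- For an added constant $c$, subtract $c/w$.

All weights have polynomial bit length. Let $w_j$ be the output weight, and let $F_j(x)$ be $x_j-g_j(x)/w_j$ clipped to $[\underline z_j,\overline z_j]$. Any $x\in Z$ with $\|F(x)-x\|\le\zeta':=\zeta/\max_jw_j$ satisfies the conclusion.

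**Step 2 (discounting).** Replace each gate $z\mapsto z+c$ by the convex combination $(1-\gamma)z+\gamma(c/\gamma)$. Multiply the outputs by $1-\gamma$, which is a convex combination with $0$. The result $\tilde F$ is a contraction. Its fixed point $\tilde x$ lies in the smallest origin-centered cube containing $Z$.

On that cube all gate values of $F$ are exponentially bounded. So an exponentially small $\gamma$ ensures $\|\tilde F-F\|\le\zeta'$ there. The point $x=F(\tilde x)\in Z$ then satisfies
$$\|F(x)-x\|\le\|x-\tilde x\|=\|F(\tilde x)-\tilde F(\tilde x)\|\le\zeta'.$$

**Step 3 (removing signs).** Introduce variables $x^+$ and $x^-$ for the inputs $x$ and $-x$. Define $x^+$ by the circuit for $\tilde F$. Define $x^-$ by its mirror image, which exchanges maximum with minimum and $x^+$ with $x^-$, and negates the constants.

This system uses only maxima, minima, and convex combinations, and every cycle passes through a factor $1-\gamma$. Its unique solution has $(x^+,x^-)=(\tilde x,-\tilde x)$. An increasing affine map sends all its constants into $[0,1]$ and makes it a stopping game with rational probabilities. $\square$

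### C.3 A formula for splitting ties

Let $\Pi(c;q)$ be the Euclidean projection of $c\in\mathbb R^n$ onto the permutahedron of $q_1\ge\dots\ge q_n$. Let $c^{-j}_1\ge\dots\ge c^{-j}_{n-1}$ be the coordinates of $c$ other than $c_j$.

**Lemma C.2.** *We have*
$$\Pi_j(c;q)=\min_{1\le b\le n}\ \max_{1\le a\le b}\ \frac{\sum_{k=a}^bq_k+\sum_{k=a}^{b-1}(c_j-c^{-j}_k)}{b-a+1}.\tag{6}$$
*In particular, $\Pi_j$ is nondecreasing in $q$.*

*Suppose also that $0\le q_k\le C$ for all $k$. Cut the sorted coordinates of $c$ into clusters at gaps larger than $C$. On each cluster, $\Pi(c;q)$ is the projection onto the permutahedron of the $q_k$ belonging to that cluster's ranks.*

*Proof.* Let $p=\Pi(c;q)$, $z=c-p$, and $F(A)=q_1+\dots+q_{|A|}$. The point $p$ maximizes $\langle z,\cdot\rangle$ over the permutahedron. Hence $p(A)=F(A)$ for every upper level set $A$ of $z$. For $j\in A$ and $A'\subseteq A\setminus\{j\}$, put
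$$\nu(A,A')=\frac{c(A\setminus A')-F(A)+F(A')}{|A\setminus A'|}.$$

For $A=\{l:z_l\ge z_j\}$ and any $A'$, we have $F(A)-F(A')\le p(A\setminus A')$. So $\nu(A,A')\ge z_j$.

For any $A\ni j$, let $V=\{l:z_l>z_j\}$ and $A'=A\cap V$. Submodularity gives
$$F(A)-F(A')\ge F(A\cup V)-F(V)\ge p(A\setminus V),$$
so $\nu(A,A')\le z_j$. Therefore $z_j=\max_A\min_{A'}\nu(A,A')$.

For $|A'|=a-1$, the minimizing $A'$ consists of the largest coordinates of $c$ in $A\setminus\{j\}$. The resulting value is nondecreasing in those of $A\setminus\{j\}$. So for $|A|=b$, the maximizing $A$ consists of $j$ and the $b-1$ largest other coordinates. Substituting into $p_j=c_j-z_j$ gives (6).

Finally, if $p\in[0,C]^n$, every union of top clusters is an upper level set of $z$. So $p$ lies on the face that is the product of the clusters' permutahedra, and it is the projection of $c$ onto that face. $\square$

### C.4 Proof of Proposition 6.2

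Let $x^\star$ be the equilibrium, with spends $S^\star$. Suppose we know a rational $x^0$ and $r\le R$ with $\|x^0-x^\star\|\le r$. Initially $x^0=0$ and $r=R$. We find a point within $r/2$ of $x^\star$. Set
$$Z=\{x\in\mathcal X:\|x-x^0\|\le r\},\qquad \eta=\frac{\min\{r,1\}^2}{40},\qquad\delta=\frac{\eta}{2M}.$$

**Step 1 (pairs).** Fix a request and candidates $j,l$, possibly equal. Put $u=(x_j+x_l)/2$, $t=(x_j-x_l)/2$, and $t_0=\frac12\log(v_j/v_l)$. Then
$$\varphi_{jl}:=\frac{s_j+\min\{s_j,s_l\}}2=\min\Bigl\{v_je^{u+t},\ \sqrt{v_jv_l}\;e^u\cosh\bigl(\max\{t+t_0,0\}\bigr)\Bigr\}.$$
Both functions inside the minimum are convex and nondecreasing in $(u,t)$. Each has a gradient that is locally Lipschitz, with constant proportional to the function's value.

Replace each by the maximum of its tangent planes on a grid whose spacing is a small constant times $\sqrt\eta$. Covering $Z$ takes $O(1+r^2)$ planes. Round their coefficients to polynomially many bits, keeping the slopes nonnegative. This gives a $j$-circuit $\hat\varphi_{jl}$ within a factor $e^{\eta}$ of $\varphi_{jl}$ on $Z$.

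If there are fewer than $K+1$ candidates, pad the vector $\varphi_{j\cdot}$ to length $K+1$ with entries $s_j/2$, and approximate them in the same way.

**Step 2 (ranks).** Since $\sum_\ell A_{k\ell}=\alpha_k$, we have $P_k(s_j;s)=Q_k(\varphi_{j\cdot})$. Define $q^j_k=Q_k(\hat\varphi_{j\cdot})$ for each rank $k$. This is a $j$-circuit. On $Z$ it is nonincreasing in $k$ and within a factor $e^\eta$ of $P_k(s_j;s)$.

**Step 3 (ties).** Let $C=3\max_{i,j}\alpha_{i1}v_{ij}$ and $W=4MC/\delta$. Let $c_{ij}=W(x_j+\ell_{ij})$, where $\ell_{ij}$ is a rational within $\delta/4$ of $\log v_{ij}$. Define
$$\hat S_j(x)=\sum_i\Pi_j(c_i;q^j_i).$$
By (6), this is a $j$-circuit of polynomial size. We claim that for each $x\in Z$ there are $S^-,S^+\in\mathcal S_\delta(x;x)$ with
$$e^{-2\eta}S^-\le\hat S(x)\le e^{2\eta}S^+.\tag{7}$$

Fix a request, and cluster $c_i$ as in Lemma C.2. Log-scores within a cluster differ by at most $\delta$, and every ranking that respects the clusters is $\delta$-consistent. So if $k$ is a rank of $j$'s cluster, then $s_j$ is within a factor $e^\delta$ of $s_{(k)}$. By Lemma 4.1 and Step 2,
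$$e^{-2\eta}\pi_k(s)\le q^j_k\le e^{2\eta}\pi_k(s).$$

By Lemma C.2, $\Pi_j$ depends only on these ranks and is monotone in their payments. Hence
$$\Pi_j(c_i;e^{-2\eta}\pi)\le\Pi_j(c_i;q^j_i)\le\Pi_j(c_i;e^{2\eta}\pi).$$
Each vector $\Pi(c_i;e^{\pm2\eta}\pi)$ is $e^{\pm2\eta}$ times the expected payment vector of a distribution over rankings that respect the clusters. Summing over requests proves (7).

**Step 4 (contraction).** Apply Lemma C.1 with $g_j=\hat S_j-B_j$ and $\zeta=\frac\eta2\min\{1,\min_jB_j\}$, obtaining $x\in Z$. Suppose $d=\|x-x^\star\|\ge r/2$. Then $d-2M\delta=d-\eta>\zeta$. There are two cases.

*Case $d=\max_j(x_j-x^\star_j)$.* Lemma 4.3 gives $j$ with $x_j>x^\star_j+\zeta$ and $S^-_j\ge e^{-\eta}\cosh(d)\,S^\star_j$. Here $x^\star_j<0$, so $S^\star_j=B_j$. Since $x^\star\in Z$, Lemma C.1 gives $\hat S_j(x)\le e^\eta B_j$.

*Case $d=\max_j(x^\star_j-x_j)$.* Lemma 4.3 gives $j$ with $x_j<x^\star_j-\zeta$ and $B_j\ge S^\star_j\ge e^{-\eta}\cosh(d)\,S^+_j$. Lemma C.1 gives $\hat S_j(x)\ge e^{-\eta}B_j$.

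In both cases (7) implies $\cosh d\le e^{4\eta}$. But $\log\cosh(r/2)\ge\min\{r,1\}^2/9>4\eta$, a contradiction. So $\|x-x^\star\|<r/2$.

Round $x$ to a dyadic grid with error at most $r/4$, which keeps bit lengths polynomial, and repeat with radius $3r/4$. After polynomially many rounds, Lemma 4.5 returns an exact equilibrium. $\square$
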